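\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\KK}{\mathbb K}
\newcommand{\sX}{\mathsf X}
\newcommand{\sS}{\mathsf S}
\newcommand{\sG}{\mathsf G}
\newcommand{\sH}{\mathsf H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Paths of D-Stationary Solutions with Difference-of-Convex (DC) Regularizations Reach the Message Passing Error and No Further}
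\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-convex penalized least squares is commonly solved by deforming a convex penalty and following the solution. We determine the smallest estimation error that can be reached in this way when the solution is required to stay directional-stationary (d-stationary), but need not stay a local minimizer. The design is Gaussian, $n$ is proportional to $p$, and the penalties are smooth separable difference-of-convex (DC) functions. Among all pairs of a penalty and a d-stationary solution whose Hessian has $o(p)$ eigenvalues near zero, we study the connected component of ridge regression. For every non-degenerate coefficient distribution with finite variance, the best error on this component is asymptotically the error of Bayes approximate message passing. That error is conjectured to be optimal in polynomial time, and convex penalties in general miss it. It is approached along a continuous curve of exact d-stationary solutions that has at most one unstable direction and ends at a strict local minimizer. No path in the component does better, whatever its length, even if it is chosen with knowledge of the true coefficients. We also give a risk estimate that is uniformly consistent on the component.
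\end{abstract}

\noindent\textbf{Keywords:} high-dimensional regression, DC regularization, d-stationary solution, solution path, approximate message passing.

\section{Introduction}

A non-convex penalty removes much of the bias of the LASSO, but its objective can have many stationary solutions. In practice one of them is selected by continuation: one starts from a convex problem, deforms the penalty, and follows the solution. This paper asks for the smallest estimation error that can be reached in this way, and answers exactly for Gaussian designs and smooth penalties.

\subsection{Non-convex penalties and their stationary solutions}

In the linear model $y=X\beta^*+\epsilon$ with $X\in\R^{n\times p}$, a separable penalty $\rho$ gives the objective
\begin{equation}\label{eq:obj}
F_\rho(\beta)=\frac12\|y-X\beta\|_2^2+\sum_{j=1}^p\rho(\beta_j).
\end{equation}
SCAD \cite{FL}, MCP \cite{Z} and most other non-convex penalties are DC functions, and d-stationarity is the natural notion of a solution for them \cite{APX}. Cao, Huo and Pang \cite{CHP} asked which d-stationary solutions are statistically good. They proved error bounds for the solutions that satisfy a condition involving the unknown $\beta^*$ (their Assumption 3.7), and pointed out that a d-stationary solution can be a saddle point. They left open whether a suitable restriction singles out a better set of solutions.

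Connectedness to a convex solution is a restriction that involves only the data. It underlies the main branch of critical points in \cite{Z}, the algorithms in \cite{MFH,WLZ}, and the class of local solutions in \cite{FZ}. The error bounds in this line of work, like those of \cite{LW}, limit the concavity of the penalty by a restricted or sparse eigenvalue and hold up to constants. They do not say how much accuracy non-convexity can buy.

\subsection{Solution paths and the message passing benchmark}

When $n/p\to\delta$ and the design is Gaussian, there is an exact benchmark: the limiting error $R_*$ of Bayes approximate message passing (AMP) \cite{DMM,BM}. It is optimal among first order methods with a bounded number of iterations \cite{CMW}, and it is conjectured to be optimal in polynomial time. Celentano and Montanari \cite{CM} showed that convex penalties in general do not attain it; see \cite{TYR} for rotationally invariant designs.

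A scalar posterior mean is the proximal map of a possibly non-convex penalty \cite{G}, so a fixed point of Bayes AMP is a stationary point of some objective \eqref{eq:obj}; see \cite{AG}. This does not tell whether the point is connected to a convex solution. The known obstacle is the de Almeida--Thouless (AT) instability, which sets in as a penalty becomes more concave \cite{SX}. Using replica and state evolution calculations, Sakata and Obuchi \cite{SO} found that a gradual increase of the concavity of SCAD or MCP inside AMP stops slightly short of the Bayes AMP threshold. Vilucchio et al.\ \cite{V} proved the replica formula for the global minimum of a fixed non-convex objective under the AT condition; see also \cite{LAP}.

We consider the non-degenerate d-stationary solutions of a whole family of penalties at once, and call the connected component of ridge regression the \emph{main component}. We prove the following.
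\begin{enumerate}
\item The main component contains a continuous curve from the ridge estimator to a strict local minimizer with error arbitrarily close to $R_*$ (Theorem \ref{thm:upper}). In particular, the AT instability can always be avoided.
\item No point of the main component has asymptotic error below $R_*$. Its definition allows any number of unstable directions, but when $R_*>0$ none of its points has more than one (Theorem \ref{thm:lower}).
\end{enumerate}
So $R_*$, which is defined through an algorithm, is also a geometric property of penalized least squares. The lower bound does not follow from \cite{CMW}, because a path may be arbitrarily long and may be steered using $\beta^*$.

The proofs borrow Gaussian conditioning from \cite{B,BM}, in a form close to \cite{Lu}. The contraction under the AT condition goes back to \cite{B}, and the use of a Gaussian comparison after conditioning to \cite{C}. To our knowledge three steps are new. A Gaussian smoothing inequality turns the progress of Bayes AMP into the AT condition (Lemma \ref{lem:scalar}). No other branch of solutions leaves the ones we construct (Lemma \ref{lem:rigid}). A scalar correction of the penalty carries a path through every singular Hessian above the level $R_*$ (Lemma \ref{lem:trans}).

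\subsection{Notations}

On both $\R^p$ and $\R^n$ we write $\ip ab=a^Tb/p$ and $\|a\|^2=\ip aa$. Thus $\|\beta-\beta^*\|^2$ is the error per coordinate, while $\|\cdot\|_2$ is the Euclidean norm. In a Hilbert space, $\ip\cdot\cdot$ and $\|\cdot\|$ have their usual meaning, $\to$ is norm convergence and $\wto$ is weak convergence. Scalar functions and products act on vectors coordinatewise.

\subsection{Organization}

Section \ref{sec:back} describes the penalties and the benchmark. Section \ref{sec:form} defines the main component, and Section \ref{sec:main} states the main results. Section \ref{sec:limit} develops the limiting problem on which they rest, and Section \ref{sec:conc} concludes. All proofs are in the Appendix.

\section{DC penalties and the scalar benchmark}\label{sec:back}

\subsection{Smooth DC penalties and d-stationary points}

Let $\mathcal C$ be the space of $C^2$ functions $\rho$ on $\R$ with $\rho(0)=0$ and with $\rho''$ bounded and uniformly continuous. Its norm is $\|\rho\|_*=|\rho'(0)|+\sup|\rho''|$. Every $\rho\in\mathcal C$ is DC, since $\gamma x^2/2-\rho(x)$ is convex for large $\gamma$. The space contains smoothed versions of the LASSO, SCAD and MCP penalties.

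For $M\ge1$, let $\cP_M$ consist of the $\rho\in\mathcal C$ with $\|\rho\|_*\le M$ such that $\rho''$ is $M$-Lipschitz and is constant on each of $(-\infty,-M]$ and $[M,\infty)$. This set is convex and compact, and it contains the ridge penalty $x^2/2$.

A point is d-stationary if all directional derivatives there are nonnegative. For $\rho\in\mathcal C$ this means
\[
\nabla F_\rho(\beta)=X^T(X\beta-y)+\rho'(\beta)=0 .
\]
The Hessian is $\nabla^2F_\rho(\beta)=X^TX+\diag\rho''(\beta)$.

\subsection{The scalar Gaussian model}

Let $B\sim\pi$ have finite positive variance, let $N\sim N(0,1)$ be independent of $B$, and put $Y_t=B+\sqrt tN$. For a smooth function $\eta$ define
\[
R(\eta,t)=\E(\eta(Y_t)-B)^2,\qquad J_1(\eta,t)=\E\,\eta'(Y_t),\qquad J_2(\eta,t)=\E\,\eta'(Y_t)^2 .
\]
The posterior mean $\eta^\pi_t(y)=\E[B\mid Y_t=y]$ is smooth and increasing. It grows at most linearly, since $|\eta_t^\pi(y)-y|\le\E|B-y|$ by Chebyshev's association inequality. Its risk $m(t)=R(\eta_t^\pi,t)$, with $m(0)=0$, is bounded and continuous. For $t>0$ we have $0<m(t)<t$ and (see \cite{GWSV})
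\begin{equation}\label{eq:facts}
t\,(\eta^\pi_t)'(y)=\Var(B\mid Y_t=y),\qquad J_1(\eta_t^\pi,t)=\frac{m(t)}t,\qquad J_2(\eta^\pi_t,t)=m'(t)<\infty .
\end{equation}

Given $\delta>0$ and $\sigma\ge0$, put
\begin{equation}\label{eq:bench}
\Delta(t)=\delta(t-\sigma^2)-m(t),\qquad t_*=\max\{t\ge0:\Delta(t)=0\},\qquad R_*=\delta(t_*-\sigma^2).
\end{equation}
Then $t_*\ge\sigma^2$ and $\Delta>0$ on $(t_*,\infty)$. The state evolution $t\mapsto\sigma^2+m(t)/\delta$ of Bayes AMP decreases to $t_*$, so $R_*=m(t_*)$ is its limiting error. Our proofs use only the formula \eqref{eq:bench}.

\section{Formulation and assumptions}\label{sec:form}

\subsection{Assumptions on the model}

The following is assumed throughout.

\begin{assumption}
We have $p\to\infty$ and $n/p\to\delta\in(0,\infty)$. The entries of $X$ are independent $N(0,1/n)$. The vectors $\beta^*$ and $\epsilon$ are deterministic, and $\|\epsilon\|_2^2/n\to\sigma^2\ge0$. The empirical law of the entries of $\beta^*$ converges weakly, and with its second moment, to a law $\pi$ of finite positive variance.
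\end{assumption}

Random coefficients and noise that are independent of $X$ are covered by conditioning. A sparse model corresponds to an atom of $\pi$ at zero.

\subsection{The main component}

\begin{definition}\label{def:main}
Let $\cP\subset\mathcal C$ be compact and contain $x^2/2$, and let $M\ge1$ and $k\ge1$. Let $\mathcal Z$ be the set of pairs $(\rho,\beta)\in\cP\times\R^p$ such that
\begin{enumerate}
\item[(i)] $\beta$ is d-stationary for $F_\rho$, and $\|\beta\|\le M$;
\item[(ii)] $\nabla^2F_\rho(\beta)$ has at most $k$ eigenvalues in $(-1/M,1/M)$.
\end{enumerate}
The \emph{main component} $\cM(\cP,M,k)$ is the connected component of $\mathcal Z$ that contains the ridge pair $(x^2/2,\,(X^TX+I)^{-1}X^Ty)$. It is empty if that pair is not in $\mathcal Z$.
\end{definition}

The main component is compact and is determined by $(X,y)$. The starting point is immaterial. Any penalty with $\inf\rho''>0$ is joined to the ridge penalty by a segment of strongly convex problems, which lies in the main component once $\cP$ and $M$ are enlarged.

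\begin{remark}
Neither condition (ii) nor connectedness can be dropped from the lower bound below. Take $\sigma=0$, and take $\delta<1$ so small that $R_*>0$. Without (ii), one could shrink the ridge penalty to zero and then move to $\beta^*$ inside $\{\beta:X\beta=y\}$. Without connectedness, suppose that the entries of $\beta^*$ lie in a fixed finite set, and choose $\rho$ with $\rho'=0$ and $\rho''=1$ on that set. Then $\beta^*$ itself is a non-degenerate local minimizer.
\end{remark}

\section{Main results}\label{sec:main}

\subsection{Lower bound and structure of the main component}

For a pair $(\rho,\beta)$, let $\hat\zeta$ be the largest $s\in(0,1)$ with $s+\min_j\rho''(\beta_j)>0$ and
\begin{equation}\label{eq:zetahat}
s+\frac1n\sum_{j=1}^p\frac{s}{s+\rho''(\beta_j)}=1 .
\end{equation}
Put $\hat\zeta=1$ if there is no such $s$. Define
\[
\hat t=\frac{\|y-X\beta\|_2^2}{n\hat\zeta^2},\qquad \beta^{\rm d}=\beta+\hat\zeta^{-1}X^T(y-X\beta).
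\]
These are the analogues of the risk estimate and the de-biased estimator for the LASSO \cite{MM}.

\begin{theorem}\label{thm:lower}
Suppose that $t_*>0$, which is always the case if $\sigma>0$. Fix $\cP$ and $M$, and let $k=o(p)$. There is $c>0$ such that for every $\varepsilon>0$, with probability tending to one, all $(\rho,\beta)\in\cM(\cP,M,k)$ satisfy the following.
\begin{enumerate}
\item[(a)] $\|\beta-\beta^*\|^2\ge R_*-\varepsilon$.
\item[(b)] $\ip w{\nabla^2F_\rho(\beta)w}\ge c\|w\|^2$ for all $w\perp\beta-\beta^*$. In particular, at most one eigenvalue of the Hessian is below $c$.
\item[(c)] $\big|\|\beta-\beta^*\|^2-\delta(\hat t-\sigma^2)\big|\le\varepsilon$. The empirical law of the pairs $\big(\beta_j^*,(\beta^{\rm d}_j-\beta_j^*)/\hat t^{1/2}\big)$ is within Prokhorov distance $\varepsilon$ of $\pi\otimes N(0,1)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{pf:lower}. If $t_*=0$, then $R_*=0$ and (a) is trivial.

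\subsection{A path that attains the bound}

\begin{theorem}\label{thm:upper}
For every $\varepsilon>0$ there is $M$ such that, with probability tending to one, $\cM(\cP_M,M,1)$ contains a continuous curve that starts at the ridge pair and has the following properties.
\begin{enumerate}
\item[(a)] The second smallest eigenvalue of the Hessian is at least $1/M$ along the curve.
\item[(b)] Its end point $(\rho,\beta)$ satisfies $\nabla^2F_\rho(\beta)\succeq I/M$ and $\|\beta-\beta^*\|^2\le R_*+\varepsilon$.
\end{enumerate}
The penalties on the curve lie in a two-parameter family that depends only on $\pi,\delta,\sigma$ and $\varepsilon$.
\end{theorem}

The proof is in Appendix \ref{pf:upper}. Every point of the curve solves the finite-sample stationarity equations exactly. The end point is a strict local minimizer, while the intermediate points may be saddle points.

\subsection{The exact limit and its data-driven attainment}

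\begin{corollary}\label{cor}
Let $1\le k=o(p)$. For every $\varepsilon>0$ and every sufficiently large fixed $M$, with probability tending to one,
\[
\Big|\min_{(\rho,\beta)\in\cM(\cP_M,M,k)}\|\beta-\beta^*\|^2-R_*\Big|\le\varepsilon .
\]
If $t_*>0$, the same bound holds for the error of any pair that minimizes $\hat t$ over $\cM(\cP_M,M,k)$ up to $o(1)$.
\end{corollary}

The proof is in Appendix \ref{pf:cor}. For a given $M$, the last rule uses neither $\pi$ nor $\sigma$.

In the noiseless case the corollary gives a sharp phase transition at $\delta_\pi=\sup_{t>0}m(t)/t$. If $\delta>\delta_\pi$, the main component contains solutions of arbitrarily small error. If $\delta<\delta_\pi$, its errors stay bounded away from zero. For comparison, \cite{CM} gives noiseless examples in which $R_*=0$ while the error of convex penalties stays bounded away from zero.

\section{The limiting problem}\label{sec:limit}

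The results of this section are proved in Appendix \ref{app:limit}.

\subsection{A limit for the design matrix}

Let $\xi_0,\xi_1,\dots$ be independent standard Gaussian variables, independent of $B$, and let $\HH=L^2(B,\xi_0,\xi_1,\dots)$. Fix an orthonormal basis of $\HH$ of the form
\[
V_i=f_i(B,\xi_0,\dots,\xi_{i-1}),\qquad i\ge1,
\]
with $f_i$ bounded and Lipschitz. To obtain one, list bounded Lipschitz functions of finitely many variables with dense span, delay them as needed by inserting linearly independent functions of $\xi_0$, and apply Gram--Schmidt.

Let $\KK$ be a Hilbert space with orthonormal basis $Z_0,Z_1,\dots$. Define isometries $\sS:\HH\to\KK$ and $\sG:\KK\to\HH$ by $\sS V_i=Z_i$ and $\sG Z_i=\xi_i$, and put
\[
\sX=\sS+\delta^{-1/2}\sG^*,\qquad \bar\epsilon=\sigma\sqrt\delta\,Z_0 .
\]
Note that $\sS^*\bar\epsilon=0$. The variables $\sG z$, $z\in\KK$, are jointly Gaussian, centered and independent of $B$.

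For a bounded random variable $d$, let $\nu_d$ be the law whose Stieltjes transform $\mathfrak m(x)=\int(\lambda-x)^{-1}\nu_d(d\lambda)$ is, for $x\in\mathbb C^+$, the unique solution in $\mathbb C^+$ of
\begin{equation}\label{eq:MP}
\mathfrak m(x)=\E\frac1{d-\omega(x)},\qquad \omega(x)=x-\frac1{1+\mathfrak m(x)/\delta}.
\end{equation}
By \cite{SB}, $\nu_d$ is the limiting spectral law of $X^TX+D$ when $D$ is diagonal, is independent of $X$, and has the law of $d$ as its limiting spectral law.

\begin{proposition}\label{prop}
Every sequence of dimensions has a subsequence along which the following holds almost surely. One can identify $\R^p$ isometrically with the span of $V_1,\dots,V_p$, and $\R^n$ with the span of $Z_0,\dots,Z_{n-1}$, so that the statements below hold for all sequences of vectors, along any further subsequence.
\begin{enumerate}
\item[(a)] $\beta^*\to B$, $\epsilon\to\bar\epsilon$, and $\|X\|_{\rm op}$ is bounded. If $u_p\to U\in\HH$, then $Xu_p\to\sX U$. If $q_p\to Q\in\KK$, then $X^Tq_p\to\sX^*Q$.
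\item[(b)] If $u_p\to U$ and $u_p'\to U'$ in $\HH$, then $f(u_p,u_p')\to f(U,U')$ for every $f$ that is Lipschitz, or bounded and uniformly continuous. If the entries of $u_p$ are uniformly bounded, then also $u_pu_p'\to UU'$.
\item[(c)] If $w_p\wto0$ and $\psi_p\to\psi$, with the entries of $\psi_p$ in a fixed compact subset of $(0,\infty)$, then
\[
\|Xw_p\|\ge\|w_p\|-\big(\delta^{-1}\E\psi^{-1}\big)^{1/2}\,\|\psi_p^{1/2}w_p\|-o(1).
\]
\item[(d)] If $d_p\to d$ with uniformly bounded entries, then the spectral law of $X^TX+\diag d_p$ converges weakly to $\nu_d$.
\end{enumerate}
\end{proposition}

The vectors in the proposition may depend on $X$ in any way. From now on, statements about finite $p$ refer to one such subsequence and one such realization. We give $\mathcal C\times\HH$ the sum of the two norms. By (a) and (b), if $(\rho_p,\beta_p)\to(\rho,B+W)$, then
\begin{equation}\label{eq:grad}
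\nabla F_{\rho_p}(\beta_p)\to\sX^*(\sX W-\bar\epsilon)+\rho'(B+W).
\end{equation}
We call $(\rho,B+W)$ a \emph{stationary pair} if the right side is zero.

\subsection{Admissible triples}

Let $\rho\in\mathcal C$ and $\zeta>0$ satisfy $\zeta+\inf\rho''>0$. Let $\eta$ be the inverse of $x\mapsto x+\rho'(x)/\zeta$, so that $\eta'=\zeta/(\zeta+\rho''\circ\eta)$.

\begin{definition}
For $t>0$, the triple $(\rho,\zeta,t)$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
R(\eta,t)=\delta(t-\sigma^2),\qquad J_1(\eta,t)=\delta(1-\zeta),\qquad J_2(\eta,t)<\delta .
\end{equation}
\end{definition}

These are the usual state evolution equations and the AT condition \cite{SX,V}. They force $\zeta<1$ and $\Delta(t)\ge0$. When $(\rho,\zeta)$ converges within the allowed set, $\eta$ and $\eta'$ converge locally uniformly and $\eta'$ stays bounded. Hence $R$, $J_1$ and $J_2$ are continuous in the triple.

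For $W\in\HH$ put
\begin{equation}\label{eq:zY}
z=\bar\epsilon-\sS W,\qquad Y=B+\delta^{-1/2}\sG z,\qquad\text{so that}\qquad \sX^*z=Y-(B+W).
\end{equation}
If $e\perp z$, then $\sG e$ is independent of $(B,Y)$. We use this fact repeatedly.

\begin{lemma}\label{lem:sol}
For an admissible triple there is a unique $W\in\HH$ with $\|W\|^2=\delta(t-\sigma^2)$ and $B+W=\eta(Y)$. It is nonzero and continuous in the triple. Moreover $(B,Y)$ has the law of $(B,Y_t)$, we have $\bar\epsilon-\sX W=\zeta z$, and $(\rho,B+W)$ is a stationary pair.
\end{lemma}

We write $\bar\beta=B+W$ and call $(\rho,\bar\beta)$ the \emph{pair of the triple}. We also put $d=\rho''(\bar\beta)$ and $\sH=\sX^*\sX+d$.

\begin{lemma}\label{lem:hess}
Let $\mathcal A$ be a compact set of admissible triples. There is a deterministic $c_0>0$ such that the following hold for the triples in $\mathcal A$.
\begin{enumerate}
\item[(a)] $\ip V{\sH V}\ge c_0\|V\|^2$ for all $V\perp W$. If $\E[\eta'(Y)W^2]<\delta t$, then $\sH$ is bounded below by a positive constant on all of $\HH$.
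\item[(b)] Let $H_p=X^TX+\diag d_p$, where $d_p\to d$ has uniformly bounded entries, all at least $\inf\rho''-o(1)$. If $w_p\wto V$, then $H_pw_p\wto\sH V$ and
\[
\ip{w_p}{H_pw_p}\ge\ip V{\sH V}+c_0(\|w_p\|^2-\|V\|^2)-o(1).
\]
\item[(c)] There is $r>0$ such that the following holds for all large $p$, uniformly over $\mathcal A$. If $(\tilde\rho,\beta)\in\mathcal C\times\R^p$ is within distance $r$ of $(\rho,\bar\beta)$, and $w\in\R^p$ satisfies $|\ip wW|\le r\|w\|$, then $\ip w{\nabla^2F_{\tilde\rho}(\beta)w}\ge c_0\|w\|^2/2$.
\end{enumerate}
\end{lemma}

The next two lemmas give the lower bound. The first says that no other solutions branch off. The second says that a spectral gap keeps a triple away from the boundary of the admissible set.

\begin{lemma}\label{lem:rigid}
If a sequence of stationary pairs converges to the pair of an admissible triple, then all but finitely many of them are pairs of admissible triples.
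\end{lemma}

\begin{lemma}\label{lem:gap}
If a triple is admissible and $\nu_d$ is supported in $[c,\infty)$ with $c>0$, then
\begin{equation}\label{eq:gap}
\zeta\ge\frac{c\delta}{1+c\delta},\qquad \zeta+\inf\rho''\ge c,\qquad J_2\le\frac{\delta}{1+c^2\delta}.
\end{equation}
\end{lemma}

\subsection{Connecting the admissible triples}

Let $\mathcal D$ be the convex set of smooth functions $\eta$ with $\eta'>0$ and with $\eta''$ compactly supported. Define
\[
\mathcal D_t=\{\eta\in\mathcal D:\ R(\eta,t)<\delta(t-\sigma^2),\ J_1(\eta,t)<\delta,\ J_2(\eta,t)<\delta\}.
\]
For $t>t_*$ the posterior mean satisfies the first two inequalities, but it violates the third wherever $m'(t)\ge\delta$. The next lemma shows that the three can nevertheless be met together. Its proof uses the positivity of $\Delta$ at noise levels \emph{above} $t$.

\begin{lemma}\label{lem:scalar}
The set $\mathcal D_t$ is nonempty for every $t>t_*$.
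\end{lemma}

\begin{lemma}\label{lem:curve}
For every $\varepsilon>0$ there are $t_1\in(t_*,t_*+\varepsilon)$, $t_0>t_1$, and a continuous curve of admissible triples $(\rho_t,\zeta_t,t)$, $t\in[t_1,t_0]$, with all $\rho_t$ in one set $\cP_M$. The penalty $\rho_{t_0}$ is a strongly convex quadratic, and $\E[\eta'(Y)W^2]<\delta t$ at $t=t_1$.
\end{lemma}

The operator $\sH$ may be singular on this curve, so the curve need not persist for finite $p$. A small correction of the penalty repairs this. By Lemma \ref{lem:hess}(a), there is a unique $v\in\HH$ with
\begin{equation}\label{eq:v}
\ip vW=1,\qquad \sH v\in\R W .
\end{equation}
It is the minimizer of $\ip V{\sH V}$ subject to $\ip VW=1$.

\begin{lemma}\label{lem:trans}
For an admissible triple with $t>t_*$, there is $\kappa\in\mathcal C$, with $\kappa'$ smooth and compactly supported, such that $\ip v{\kappa'(\bar\beta)}>0$.
\end{lemma}

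\section{Conclusions}\label{sec:conc}

For Gaussian designs, the non-degenerate d-stationary solutions that are connected to a convex problem reach the error of Bayes AMP and nothing smaller. One unstable direction is enough to get there, and allowing more gains nothing.

The results have three limitations. The penalties are twice differentiable, so a kink at the origin is covered only after smoothing. The statements are asymptotic, with no rate in $p$ or in $M$. We also make no claim about the cost of following the curve: a descent method is repelled by saddle points, so a continuation method of the kind used in \cite{Z} would be needed there. Correlated designs and generalized linear models are not treated.

\begin{thebibliography}{99}\small
\bibitem{AG} Advani, M. and Ganguli, S. (2016). An equivalence between high dimensional Bayes optimal inference and M-estimation. \emph{Adv. Neural Inf. Process. Syst.} 29.
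\bibitem{APX} Ahn, M., Pang, J.-S. and Xin, J. (2017). Difference-of-convex learning: directional stationarity, optimality, and sparsity. \emph{SIAM J. Optim.} 27.
\bibitem{BM} Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory} 57.
\bibitem{B} Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325.
\bibitem{CHP} Cao, S., Huo, X. and Pang, J.-S. (2018). A unifying framework of high-dimensional sparse estimation with difference-of-convex (DC) regularizations. arXiv:1812.07130.
\bibitem{C} Celentano, M. (2024). Sudakov--Fernique post-AMP, and a new proof of the local convexity of the TAP free energy. \emph{Ann. Probab.} 52.
\bibitem{CM} Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.} 50.
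\bibitem{CMW} Celentano, M., Montanari, A. and Wu, Y. (2020). The estimation error of general first order methods. \emph{Conference on Learning Theory}.
\bibitem{DMM} Donoho, D., Maleki, A. and Montanari, A. (2009). Message-passing algorithms for compressed sensing. \emph{Proc. Natl. Acad. Sci. USA} 106.
\bibitem{FL} Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96.
\bibitem{FZ} Feng, L. and Zhang, C.-H. (2019). Sorted concave penalized regression. \emph{Ann. Statist.} 47.
\bibitem{G} Gribonval, R. (2011). Should penalized least squares regression be interpreted as maximum a posteriori estimation? \emph{IEEE Trans. Signal Process.} 59.
\bibitem{GWSV} Guo, D., Wu, Y., Shamai, S. and Verd\'u, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inform. Theory} 57.
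\bibitem{LAP} Liu, S. X., Adhikari, T. and Pandit, P. (2026). Precise asymptotics of non-convex M-estimators. arXiv:2611.30798.
\bibitem{LW} Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. \emph{J. Mach. Learn. Res.} 16.
\bibitem{Lu} Lu, Y. M. (2021). Householder dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. \emph{IEEE Trans. Inform. Theory} 67.
\bibitem{MFH} Mazumder, R., Friedman, J. and Hastie, T. (2011). SparseNet: coordinate descent with nonconvex penalties. \emph{J. Amer. Statist. Assoc.} 106.
\bibitem{MM} Miolane, L. and Montanari, A. (2021). The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. \emph{Ann. Statist.} 49.
\bibitem{SO} Sakata, A. and Obuchi, T. (2019). Perfect reconstruction of sparse signals with piecewise continuous nonconvex penalties and nonconvexity control. arXiv:1902.07436.
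\bibitem{SX} Sakata, A. and Xu, Y. (2017). Approximate message passing for nonconvex sparse regularization with stability and asymptotic analysis. arXiv:1711.02795.
\bibitem{SB} Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{J. Multivariate Anal.} 54.
\bibitem{SC} Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. \emph{J. Multivariate Anal.} 54.
\bibitem{TYR} Tan, B., Yang, A. and Rush, C. (2026). Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.
\bibitem{TOH} Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. \emph{Conference on Learning Theory}.
\bibitem{V} Vilucchio, M., Dandi, Y., Pirio Rossignol, M., Gerbelot, C. and Krzakala, F. (2025). Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv:2502.20003.
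\bibitem{WLZ} Wang, Z., Liu, H. and Zhang, T. (2014). Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. \emph{Ann. Statist.} 42.
\bibitem{Z} Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. \emph{Ann. Statist.} 38.
\end{thebibliography}

\appendix

\section{Proofs in Section \ref{sec:limit}}\label{app:limit}

\subsection{Proof of Proposition \ref{prop}}

\emph{The identification.} Put $\delta_p=n/p$. We construct orthonormal vectors $v_1,v_2,\ldots\in\R^p$ and $z_0,z_1,\ldots\in\R^n$. Start with $z_0=\epsilon/\|\epsilon\|$. Whenever a vector to be normalized is zero, take any unit vector in the required subspace instead. Let $P_i$ project onto the orthogonal complement of $v_1,\dots,v_i$, and let $Q_i$ project onto that of $z_0,\dots,z_{i-1}$. Stage $i\ge0$ has three steps.
\begin{enumerate}
\item Reveal $P_iX^Tz_i$ and write it as $\delta_p^{-1/2}P_ig_i$. The component of $g_i$ in the span of $v_1,\dots,v_i$ is drawn as an independent standard Gaussian vector.
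\item Let $v_{i+1}$ be the normalization of $P_if_{i+1}(\beta^*,g_0,\dots,g_i)$.
\item Reveal $Q_{i+1}Xv_{i+1}$ and write it as $\chi_{i+1}z_{i+1}$, with $\chi_{i+1}\ge0$ and $\|z_{i+1}\|=1$.
\end{enumerate}
Run $\lfloor\min(n,p)/2\rfloor$ stages, complete both bases arbitrarily, and identify $v_i$ with $V_i$ and $z_i$ with $Z_i$.

Steps 1 and 3 each reveal one row or column of the unrevealed block of $X$, in a direction determined by the past. By rotation invariance, the remaining block is conditionally a Gaussian matrix with the original variance. Hence $g_0,g_1,\dots$ are independent $N(0,I_p)$ vectors. For fixed $i$, in probability, $\chi_i\to1$ and $\|g_i-P_ig_i\|\to0$. Also in probability, the joint empirical law of $(\beta^*,g_0,\dots,g_i)$ converges, with second moments, to the law of $(B,\xi_0,\dots,\xi_i)$. Finally, $\|X\|_{\rm op}\le2+\delta^{-1/2}$ with probability tending to one.

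These statements, together with those used for (c) and (d) below, are countably many. We pass to a subsequence along which they all hold almost surely.

\emph{Proof of (a) and (b).} The Gram matrix of any fixed number of the vectors $f_i(\beta^*,g_0,\dots,g_{i-1})$ tends to the identity, so each is at distance $o(1)$ from $v_i$. It follows that $f(\beta^*,g_0,\dots,g_i)\to f(B,\xi_0,\dots,\xi_i)$ for every Lipschitz $f$, since its norm and its coefficients in the basis converge. In particular $\beta^*\to B$ and $g_i\to\xi_i$. By construction $\epsilon\to\bar\epsilon$.

Every convergent sequence is approximated arbitrarily well by sequences of this form, which gives (b) for Lipschitz $f$. Bounded uniformly continuous functions are uniform limits of Lipschitz ones. The statement on products follows by truncating $u_p'$.

With the convention $\chi_0v_0=0$, the construction gives
\[
Xv_i=\chi_iz_i+\delta_p^{-1/2}\sum_{j<i}\ip{g_j}{v_i}z_j,\qquad X^Tz_i=\chi_iv_i+\delta_p^{-1/2}P_ig_i .
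\]
Since $\E\xi_jV_i=0$ for $j\ge i$, the limits are $\sX V_i$ and $\sX^*Z_i$. The bound on $\|X\|_{\rm op}$ extends this to all convergent sequences.

\emph{Proof of (c).} Fix a rational linear combination $f$ of $f_1,\dots,f_{i+1}$, and positive rationals $r$ and $C$. Put $\phi=f(\beta^*,g_0,\dots,g_i)$ and
\[
\Psi=\{\psi\in[1/C,C]^p:\ \|\psi^{-1}-\phi\|\le r\}.
\]
Condition on the past after step 1 of stage $i$. Then $Q_{i+1}XP_i=Q_{i+1}\tilde XP_i$, where $\tilde X$ is a copy of $X$ that is independent of this past.

We use Gordon's inequality in the form given in \cite{TOH}. Let $A$ be a standard Gaussian matrix, let $g,g'$ be independent standard Gaussian vectors, and let $\Theta$ be continuous on a compact set of vectors $w$. Then for every $a$,
\[
\mathbb P\Big(\min_w\{\|Aw\|_2+\Theta(w)\}<a\Big)\le2\,\mathbb P\Big(\min_w\{\|g'\|_2\|w\|_2+g^Tw+\Theta(w)\}\le a\Big).
\]
For $\psi\in\Psi$, the Cauchy--Schwarz inequality gives
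\[
\ip gw^2\le\ip{g^2}{\psi^{-1}}\|\psi^{1/2}w\|^2\le\big(\ip{g^2}\phi+r\|g^2\|\big)\|\psi^{1/2}w\|^2 .
\]
The bracket tends to $\E f+\sqrt3\,r$ in probability. The matrix $Q_{i+1}\tilde X$ acts as a Gaussian matrix with $n-i-1$ rows. Therefore, with probability tending to one,
\begin{equation}\label{eq:gordon}
\|Q_{i+1}\tilde Xw\|\ge\|w\|-\big((\E f+2r)_+/\delta\big)^{1/2}\|\psi^{1/2}w\|-r\qquad\text{for all }\|w\|\le1,\ \psi\in\Psi .
\end{equation}

Now let $w_p$ and $\psi_p$ be as in (c). We may assume $\|w_p\|\le1$. Choose $C$ large, and choose $f$ with $\|f-\psi^{-1}\|<r$ in $\HH$. Then $\psi_p\in\Psi$ for large $p$, and $\|w_p-P_iw_p\|\to0$. Apply \eqref{eq:gordon} to $P_iw_p$, use $\|XP_iw_p\|\ge\|Q_{i+1}\tilde XP_iw_p\|$, and let $r\downarrow0$.

\emph{Proof of (d).} The matrix $X-\tilde X$ has rank at most $2i+1$, and $\tilde X$ is independent of $\phi$. So the claim holds for $d_p=\phi$ by \cite{SB} and the rank inequality. By the Hoffman--Wielandt inequality, replacing $\phi$ by $d_p$ moves the spectral law by at most $\|d_p-\phi\|$ in quadratic Wasserstein distance. The same inequality, applied with diagonals independent of $X$, shows that $\nu_d$ and $\nu_f$ are within distance $\|d-f\|$. Let $f\to d$ in $\HH$. \qed

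\subsection{Proof of Lemma \ref{lem:sol}}

Let $\Sigma=\{W:\|W\|^2=\delta(t-\sigma^2)\}$. Its radius is positive because $R\ge m(t)>0$. For $W\in\Sigma$ we have $\|z\|^2=\delta t$, so $(B,Y)$ has the law of $(B,Y_t)$. Thus $T(W)=\eta(Y)-B$ maps $\Sigma$ to itself.

Expand $\eta(B+\sqrt t\,x)$ in normalized Hermite polynomials of $x$, with coefficients $a_j(B)$. Then $\sum_jj\,\E a_j^2=tJ_2$. Let $W,W'\in\Sigma$, and let $\varrho$ be the correlation of the jointly Gaussian variables $Y-B$ and $Y'-B$. Since $1-\varrho^j\le j(1-\varrho)$,
\[
\|T(W)-T(W')\|^2=2\sum_j(1-\varrho^j)\E a_j^2\le2(1-\varrho)tJ_2=J_2\|Y-Y'\|^2=\frac{J_2}\delta\|W-W'\|^2 .
\]
So $T$ is a contraction of the complete metric space $\Sigma$, and it has a unique fixed point $W$.

For a sequence of admissible triples converging to the given one, let $\tilde W_j$ be the rescaling of $W$ to the sphere $\Sigma_j$. Then $\tilde W_j\to W$ and $\|T_j(\tilde W_j)-\tilde W_j\|\to0$. The contraction constants stay bounded away from one, so the fixed points converge to $W$.

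For $q\in\KK$, Stein's identity gives $\E[W\,\sG q]=\delta^{-1/2}J_1\ip qz$. Hence
\begin{equation}\label{eq:stein}
\bar\epsilon-\sX W=z-\delta^{-1/2}\sG^*W=(1-J_1/\delta)z .
\end{equation}
This equals $\zeta z$. By \eqref{eq:zY}, $\sX^*(\zeta z)=\zeta(Y-\eta(Y))=\rho'(\eta(Y))$, so the pair is stationary. \qed

\subsection{Proof of Lemma \ref{lem:hess}}

Since $\zeta+d=\zeta/\eta'(Y)$, the function
\begin{equation}\label{eq:varphi}
\varphi(s)=s+\frac1\delta\E\frac s{s+d}\qquad\text{satisfies}\qquad\varphi(\zeta)=1,\quad\varphi'(\zeta)=\frac{\delta-J_2}{\delta\zeta}>0 .
\end{equation}
Fix $s\in(0,\zeta)$ so close to $\zeta$ that $s+\inf\rho''>0$ and $\varphi(s)<1$. Put
\[
\psi=s+d,\qquad\theta=\frac{s\,\E\psi^{-1}}{\delta(1-s)}<1,\qquad c_0=(1-\theta)(s+\inf\rho'').
\]
The same $s$ works for nearby triples, so by compactness $c_0$ can be taken uniform on $\mathcal A$.

(a) Let $P$ be the projection of $\KK$ onto $z^\perp$. Then $\|P\sS V\|^2=\|V\|^2-\ip VW^2/(\delta t)$. Also $\|P\sG^*V\|=\ip V\xi$, where $\xi=\sG e$ for a unit vector $e\perp z$. Apply the inequality $\|a+b\|^2\ge s\|a\|^2-\frac s{1-s}\|b\|^2$ to the two terms of $P\sX V$. This gives
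\[
\ip V{\sH V}\ge\E[\psi V^2]-\frac s{\delta t}\ip VW^2-\frac s{\delta(1-s)}\ip V\xi^2 .
\]
Because $\xi$ is standard Gaussian and independent of $(B,Y)$, the variables $\psi^{-1/2}W$ and $\psi^{-1/2}\xi$ are orthogonal, and $\|\psi^{-1/2}\xi\|^2=\E\psi^{-1}$. If $V\perp W$, the right side is therefore at least $(1-\theta)\E[\psi V^2]\ge c_0\|V\|^2$.

For general $V$, Bessel's inequality for $\psi^{1/2}V$ gives the lower bound $(1-\max(\theta,\theta'))\E[\psi V^2]$, where $\theta'=s\,\E[W^2/\psi]/(\delta t)$. As $s\uparrow\zeta$, $\theta'$ tends to $\E[\eta'(Y)W^2]/(\delta t)$. This proves the second claim.

(b) By Proposition \ref{prop}, $u_p\to U$ implies $H_pu_p\to\sH U$. Since $H_p$ is symmetric, $H_pw_p\wto\sH V$ follows. Write $w_p=u_p+w_p'$ with $u_p\to V$ and $w_p'\wto0$. The cross term $\ip{H_pu_p}{w_p'}$ tends to zero, and $\|w_p'\|^2=\|w_p\|^2-\|V\|^2+o(1)$.

Put $\psi_p=s+d_p$. Proposition \ref{prop}(c) and the inequality $(a+b)^2\le a^2/s+b^2/(1-s)$ give
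\[
\|Xw_p'\|^2\ge s\|w_p'\|^2-\theta\|\psi_p^{1/2}w_p'\|^2-o(1).
\]
Hence $\ip{w_p'}{H_pw_p'}\ge(1-\theta)\|\psi_p^{1/2}w_p'\|^2-o(1)\ge c_0\|w_p'\|^2-o(1)$.

(c) Suppose not. Then there are counterexamples along a subsequence, with $r_p\to0$ and $\|w_p\|=1$. We may assume that the triples converge in $\mathcal A$ and that $w_p\wto V$. Then $V\perp W$ for the limiting triple, and $d_p=\tilde\rho_p''(\beta_p)$ satisfies the hypotheses of (b). Parts (a) and (b) give $\liminf\ip{w_p}{H_pw_p}\ge c_0$, a contradiction. \qed

\subsection{Proof of Lemma \ref{lem:rigid}}

Let the stationary pairs be $(\rho_j,B+W_j)$, and let $(\rho,\zeta,t)$ be the limiting triple. Define $z_j$ and $Y_j$ by \eqref{eq:zY}, and put $t_j=\|z_j\|^2/\delta=\sigma^2+\|W_j\|^2/\delta$. Decompose the residual as
\begin{equation}\label{eq:res}
\bar\epsilon-\sX W_j=z_j-\delta^{-1/2}\sG^*W_j=\zeta_jz_j+e_j,\qquad e_j\perp z_j .
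\end{equation}
By Lemma \ref{lem:sol}, $t_j\to t$, $\zeta_j\to\zeta$ and $e_j\to0$. So the function $\eta_j$ associated with $(\rho_j,\zeta_j)$ is defined for large $j$. By \eqref{eq:zY}, stationarity reads $\rho_j'(B+W_j)=\zeta_j(Y_j-B-W_j)+\sX^*e_j$. Equivalently,
\[
B+W_j=\eta_j(Y_j+\sX^*e_j/\zeta_j)=\eta_j(Y_j)+D_j\,\sX^*e_j/\zeta_j,
\]
where $D_j=\int_0^1\eta_j'(Y_j+\tau\sX^*e_j/\zeta_j)\,d\tau$. The $D_j$ are uniformly bounded, and $D_j-\eta_j'(Y_j)\to0$ in probability.

Suppose that $e_j\ne0$ along a subsequence. The variable $N_j=\sG e_j/\|e_j\|$ is standard Gaussian and independent of $(B,Y_j)$. Pairing \eqref{eq:res} with $e_j$ gives $\|e_j\|=-\delta^{-1/2}\E[N_jW_j]$. Substitute the formula for $W_j$, and use $\sX^*e_j=\sS^*e_j+\delta^{-1/2}\|e_j\|N_j$. We obtain
\[
\big(\zeta_j+\delta^{-1}\E[N_j^2D_j]\big)\|e_j\|=-\delta^{-1/2}\E[N_jD_j\,\sS^*e_j]\le\delta^{-1/2}\|N_jD_j\|\,\|e_j\| .
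\]
By independence and the Cauchy--Schwarz inequality, $\E[N_j^2D_j]\to J_1$ and $\|N_jD_j\|^2\to J_2$. Thus $1=\zeta+J_1/\delta\le(J_2/\delta)^{1/2}$, contrary to \eqref{eq:adm}.

Hence $e_j=0$ and $B+W_j=\eta_j(Y_j)$ for large $j$. The first equation in \eqref{eq:adm} holds for $(\rho_j,\zeta_j,t_j)$ by the definition of $t_j$. The second follows from \eqref{eq:stein} and \eqref{eq:res}, and the inequality holds by continuity. By uniqueness in Lemma \ref{lem:sol}, $(\rho_j,B+W_j)$ is the pair of this triple. \qed

\subsection{Proof of Lemma \ref{lem:gap}}

The argument follows the analysis of supports in \cite{SC}. Put $S(w)=\E(d-w)^{-1}$ and $x(w)=w+(1+S(w)/\delta)^{-1}$. Both are analytic near $w=-\zeta$. We have $S(-\zeta)=J_1/\zeta$ and $S'(-\zeta)=J_2/\zeta^2$, so
\[
x(-\zeta)=0,\qquad x'(-\zeta)=1-J_2/\delta>0 .
\]
The local inverse of $x(\cdot)$ therefore maps points of $\mathbb C^+$ near zero into $\mathbb C^+$, and composing it with $S$ gives a solution of \eqref{eq:MP}. By uniqueness, this inverse is $\omega$. Hence $\omega(0)=-\zeta$ and $\omega'(0)=(1-J_2/\delta)^{-1}$.

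On $(-\infty,c)$ the functions $\mathfrak m$ and $\mathfrak m'$ are positive. So $\omega$ is analytic there, with $1\le\omega'\le1+\mathfrak m'/\delta$. The bounds $\mathfrak m(0)\le1/c$ and $\mathfrak m'(0)\le1/c^2$ now give the first and third inequalities in \eqref{eq:gap}.

The interval $\omega((-\infty,c))$ contains $(-\infty,c-\zeta)$. Near each of its points, $S=\mathfrak m\circ\omega^{-1}$ on $\mathbb C^+$, so $S$ extends continuously with real values to this interval. By the Stieltjes inversion formula, $d\ge c-\zeta$ almost surely. Since $\bar\beta=\eta(Y)$ has full support and $\rho''$ is continuous, $\inf\rho''\ge c-\zeta$. \qed

\subsection{Proof of Lemma \ref{lem:scalar}}

Fix $t>t_*$. Let $\mathcal E$ be the convex set of smooth nondecreasing $\eta$ with $R(\eta,t)<\infty$, $J_2(\eta,t)<\infty$ and $J_1(\eta,t)<\delta$. We first show that some $\eta\in\mathcal E$ has $R<\delta(t-\sigma^2)$ and $J_2<\delta$.

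Suppose not. Since $R$ and $J_2$ are convex in $\eta$, separation in $\R^2$ gives $a,b\ge0$, not both zero, with
\[
a\{R(\eta,t)-\delta(t-\sigma^2)\}+b\{J_2(\eta,t)-\delta\}\ge0\qquad\text{for all }\eta\in\mathcal E .
\]
The choice $\eta=0$ shows that $a>0$. With $\mu=b/a$, we get
\begin{equation}\label{eq:sep}
R(\eta,t)+\mu J_2(\eta,t)\ge\delta(t+\mu-\sigma^2)\qquad\text{for all }\eta\in\mathcal E .
\end{equation}

We now treat the multiplier $\mu$ as an additional noise variance. Let $f=\eta^\pi_{t+\mu}$ and $\eta(y)=\E f(y+\sqrt\mu N')$, where $N'$ is an independent standard Gaussian variable. By \eqref{eq:facts} and $\Delta(t+\mu)>0$,
\[
J_1(\eta,t)=J_1(f,t+\mu)=\frac{m(t+\mu)}{t+\mu}<\delta .
\]
The Cauchy--Schwarz inequality and Stein's identity give
\[
\Var f(y+\sqrt\mu N')\ge\big(\E[N'f(y+\sqrt\mu N')]\big)^2=\mu\,\eta'(y)^2 .
\]
Conditioning on $(B,Y_t)$, we obtain
\[
R(\eta,t)+\mu J_2(\eta,t)\le\E\big(f(Y_t+\sqrt\mu N')-B\big)^2=m(t+\mu)<\delta(t+\mu-\sigma^2).
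\]
In particular $R$ and $J_2$ are finite; for $\mu=0$ use \eqref{eq:facts}. So $\eta\in\mathcal E$, which contradicts \eqref{eq:sep}.

It remains to pass from $\mathcal E$ to $\mathcal D$. Let $\chi:\R\to[0,1]$ be smooth, compactly supported, and equal to one near zero. For $\eta\in\mathcal E$ and $\ell\ge1$, define $\eta_{[\ell]}\in\mathcal D$ by
\begin{equation}\label{eq:approx}
\eta_{[\ell]}(0)=\eta(0),\qquad \eta_{[\ell]}'(y)=\chi(y/\ell)\eta'(y)+1/\ell .
\end{equation}
Then $\eta_{[\ell]}'\le\eta'+1$ and $|\eta_{[\ell]}(y)-\eta(0)|\le|\eta(y)-\eta(0)|+|y|$. By dominated convergence, $R$, $J_1$ and $J_2$ converge to their values at $\eta$ as $\ell\to\infty$. So the three strict inequalities hold for large $\ell$. \qed

\subsection{Proof of Lemma \ref{lem:curve}}

For $\tilde\eta\in\mathcal D_t$, let $a$ be the unique positive root of $R(\tilde\eta+a,t)=\delta(t-\sigma^2)$. Put
\begin{equation}\label{eq:build}
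\eta=\tilde\eta+a,\qquad\zeta=1-J_1(\eta,t)/\delta,\qquad\rho'(x)=\zeta\{\eta^{-1}(x)-x\},\qquad\rho(0)=0 .
\end{equation}
The shift by $a$ does not change $J_1$ or $J_2$, so $(\rho,\zeta,t)$ is admissible.

\emph{The end point.} We claim that some $t_1\in(t_*,t_*+\varepsilon)$ satisfies
\begin{equation}\label{eq:t1}
t_1\Delta'(t_1)>\Delta(t_1)\,m(t_1)/t_1 .
\end{equation}
Otherwise $q(t)=\Delta(t)/t\in(0,\delta]$ satisfies $tq'\le-(1-m(t)/t)\,q<0$ on that interval. If $t_*>0$, this contradicts $q(t_*)=0$. If $t_*=0$, then $\sigma=0$ and $m(t)/t=\delta-q(t)$ is increasing, so it is bounded away from one near zero. The differential inequality then makes $q$ unbounded as $t\downarrow0$, which is again a contradiction.

Let $f=\eta^\pi_{t_1}$. By \eqref{eq:t1}, $m'(t_1)<\delta$. So the functions $f_{[\ell]}$ of \eqref{eq:approx} lie in $\mathcal D_{t_1}$ for large $\ell$, and their shifts satisfy $a_\ell^2\to\Delta(t_1)$. Evaluate all functions at $Y_{t_1}$. By \eqref{eq:facts},
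\[
\E\big[f_{[\ell]}'\,(f_{[\ell]}+a_\ell-B)^2\big]=\E\big[f_{[\ell]}'\,\{t_1f'+(f_{[\ell]}+a_\ell-f)^2\}\big]\to t_1m'(t_1)+\Delta(t_1)\frac{m(t_1)}{t_1}.
\]
Here the integrand is dominated by a multiple of $(1+f')(1+f'+Y_{t_1}^2)$. This is integrable, because $J_2(f,t_1)<\infty$ and $f'\le\E[N^2\mid Y_{t_1}]$. By \eqref{eq:t1} the limit is below $\delta t_1$. We take $\tilde\eta_{t_1}=f_{[\ell]}$ with $\ell$ large.

\emph{The starting point.} Let $\alpha=\min(1,\delta)/2$. The function $y\mapsto\alpha y$ has risk $(1-\alpha)^2\E B^2+\alpha^2t$, so it lies in $\mathcal D_{t_0}$ for large $t_0$. We take it as $\tilde\eta_{t_0}$. The resulting penalty has $\rho''=\zeta(1/\alpha-1)>0$.

\emph{The curve.} The sets $\mathcal D_t$, $t\in[t_1,t_0]$, are convex and, by Lemma \ref{lem:scalar}, nonempty. A member of $\mathcal D_t$ also lies in $\mathcal D_{t'}$ for all $t'$ near $t$. A finite partition of unity therefore gives $\tilde\eta_t\in\mathcal D_t$ with the two prescribed end values, as a convex combination of finitely many members of $\mathcal D$ with continuous weights. Apply \eqref{eq:build}. The derivatives $\tilde\eta_t'$ are uniformly bounded above and away from zero, and the $\tilde\eta_t''$ are uniformly bounded with a common compact support. Hence the penalties $\rho_t$ lie in one $\cP_M$, and the triples are continuous in $t$. \qed

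\subsection{Proof of Lemma \ref{lem:trans}}

The variables $\bar\beta=\eta(Y)$ and $Y$ generate the same $\sigma$-field, and smooth compactly supported functions are dense in $L^2$ of the law of $\bar\beta$. So it suffices to show that $\E[v\mid Y]\ne0$. Suppose that $\E[v\mid Y]=0$.

Put $q=\sX v$. By \eqref{eq:zY}, $\ip qz=\ip v{Y-\eta(Y)}=0$. Write
\[
q=\zeta\sS v+bz+e,\qquad e\perp z .
\]
Then $\sS^*q=\zeta v-bW+\sS^*e$. Since $\zeta+d=\zeta/\eta'(Y)$, the equation $\sH v=\mu W$ from \eqref{eq:v} becomes
\begin{equation}\label{eq:vform}
\zeta v=\eta'(Y)\{(\mu+b)W-\sS^*e-\delta^{-1/2}\sG q\}.
\end{equation}
The pair $(\sG e,\sG q)$ is centered and independent of $(B,Y)$. Substituting \eqref{eq:vform} in $\ip eq=\ip e{\sS v}+\delta^{-1/2}\ip{\sG e}v$ therefore gives
\[
(\zeta+J_1/\delta)\ip eq-\zeta\ip e{\sS v}=-\delta^{-1/2}\E[\eta'(Y)\,\sG e\,\sS^*e].
\]
As $\zeta+J_1/\delta=1$, the left side equals $\|e\|^2$. The right side is at most $(J_2/\delta)^{1/2}\|e\|^2$. Hence $e=0$.

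Pairing \eqref{eq:vform} with $W$ now gives $\zeta=(\mu+b)\E[\eta'(Y)W^2]$, so $\mu+b\ne0$. Conditioning \eqref{eq:vform} on $Y$ gives
\[
0=(\mu+b)\,\eta'(Y)\{\eta(Y)-\eta_t^\pi(Y)\}.
\]
Thus $\eta=\eta_t^\pi$, and \eqref{eq:adm} yields $\Delta(t)=0$. This contradicts $t>t_*$. \qed

\section{Proofs in Section \ref{sec:main}}

It suffices to prove that each assertion holds for all large $p$ along the subsequences of Proposition \ref{prop}, with $c$ and $M$ deterministic. Since every sequence has such a subsequence, the probabilities then tend to one. The events involved are measurable after completion, being projections of Borel sets. Indeed, the graph of $X\mapsto\cM$ is closed, because a Hausdorff limit of compact connected sets is connected.

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

\emph{Step 1: a compact set of limits.} Let $\mathcal A^0$ be the set of admissible triples with $\rho\in\cP$, $t\ge t_*/2$ and $\|\bar\beta\|\le M$ that satisfy \eqref{eq:gap} with $c=1/M$. On this set $t=\sigma^2+\|\bar\beta-B\|^2/\delta$ is bounded, and \eqref{eq:gap} ensures that limits of its triples are admissible. So $\mathcal A^0$ is compact.

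There is no sequence in $\mathcal A^0$ with $t_j<t_*$ and $t_j\to t_*$. Indeed, a limit point would have $R(\eta,t_*)=\delta(t_*-\sigma^2)=m(t_*)$, so $\eta=\eta^\pi_{t_*}$ and $m'(t_*)=J_2<\delta$. Then $\Delta<0$ just below $t_*$, whereas admissibility requires $\Delta(t_j)\ge0$.

Let $\mathcal A=\mathcal A^0\cap\{t\ge t_*\}$, and let $\mathcal S\subset\mathcal C\times\HH$ be the compact set of its pairs. By Lemma \ref{lem:rigid}, compactness and the preceding paragraph, there is $r_1>0$ with the following property.
\begin{quote}
$(\ast)$ Every stationary pair within distance $r_1$ of $\mathcal S$ is the pair of an admissible triple with $t\ge t_*/2$. If that triple is in $\mathcal A^0$, then it is in $\mathcal A$.
\end{quote}
Let $c_0$ and $r$ be given by Lemma \ref{lem:hess} for $\mathcal A$.

\emph{Step 2: the ridge pair.} For $\rho=x^2/2$ we have $\eta(y)=\alpha y$ with $\alpha=\zeta/(1+\zeta)$. The equation $\zeta+\alpha/\delta=1$ has a root $\zeta\in(0,1)$, and then $J_2=\alpha^2<\alpha<\delta$. The equation $(1-\alpha)^2\E B^2+\alpha^2t=\delta(t-\sigma^2)$ has a root $t>0$, and we obtain an admissible triple. For $t'>t$ we have $m(t')\le R(\eta,t')<\delta(t'-\sigma^2)$, so $t\ge t_*$. The law $\nu_d$ is supported in $[1,\infty)$, so \eqref{eq:gap} holds with $c=1/M$.

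By \eqref{eq:grad} and strong convexity, the ridge estimator converges to $\bar\beta$. If $\|\bar\beta\|>M$, the main component is eventually empty and there is nothing to prove. Otherwise the ridge pair converges to a point of $\mathcal S$.

\emph{Step 3: the main component stays near $\mathcal S$.} Fix $0<r'<\min(r,r_1)$. We show that for large $p$ no pair in $\mathcal Z$ is at distance exactly $r'$ from $\mathcal S$.

Suppose that $(\rho_p,\beta_p)$ are such pairs along a subsequence. We may assume that their nearest points in $\mathcal S$ converge to some $(\rho,\bar\beta)$, that $\rho_p\to\tilde\rho$, and that $\beta_p\wto\tilde\beta$. Let $b_p$ be the projection of $\tilde\beta$ onto $\R^p$, and put $w_p=\beta_p-b_p$. Then $b_p\to\tilde\beta$ and $w_p\wto0$. By \eqref{eq:grad}, $\nabla F_{\rho_p}(b_p)$ converges in norm. Since $\nabla F_{\rho_p}(\beta_p)=0$,
\[
\int_0^1\ip{w_p}{\nabla^2F_{\rho_p}(b_p+\tau w_p)w_p}\,d\tau=-\ip{w_p}{\nabla F_{\rho_p}(b_p)}\to0 .
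\]
By weak lower semicontinuity of the norm, the pairs $(\rho_p,b_p+\tau w_p)$ are eventually all within distance $r$ of $(\rho,\bar\beta)$. If $\|w_p\|$ stayed bounded away from zero along a subsequence, then $|\ip{w_p}W|\le r\|w_p\|$ eventually, and Lemma \ref{lem:hess}(c) would contradict the display. Hence $\beta_p\to\tilde\beta$.

It follows that $(\tilde\rho,\tilde\beta)$ is a stationary pair at distance $r'$ from $\mathcal S$, with $\|\tilde\beta\|\le M$. By $(\ast)$ it is the pair of an admissible triple with $t\ge t_*/2$. By Lemma \ref{lem:hess}(c), $\nabla^2F_{\rho_p}(\beta_p)$ has at most one non-positive eigenvalue. By Definition \ref{def:main}(ii), it therefore has at most $k+1=o(p)$ eigenvalues below $1/M$. Proposition \ref{prop}(d) shows that $\nu_{\tilde\rho''(\tilde\beta)}$ is supported in $[1/M,\infty)$. By Lemma \ref{lem:gap} the triple is in $\mathcal A^0$, and by $(\ast)$ it is in $\mathcal A$. So $(\tilde\rho,\tilde\beta)\in\mathcal S$, which contradicts $r'>0$.

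The distance to $\mathcal S$ is a continuous function on the connected set $\cM$. For large $p$ it omits the value $r'$, and it is below $r'$ at the ridge pair. Since $r'$ is arbitrarily small,
\begin{equation}\label{eq:near}
\sup_{(\rho,\beta)\in\cM}\operatorname{dist}\big((\rho,\beta),\mathcal S\big)\to0 .
\end{equation}

\emph{Step 4: conclusions.} On $\mathcal S$ we have $\|\bar\beta-B\|^2=\delta(t-\sigma^2)\ge R_*$. So (a) follows from \eqref{eq:near} and $\beta^*\to B$. Part (b), with $c=c_0/2$, follows from Lemma \ref{lem:hess}(c), since $w\perp\beta-\beta^*$ implies $|\ip wW|\le\|w\|\,\|W-(\beta-\beta^*)\|$.

For (c), by \eqref{eq:near} and compactness it suffices to treat a sequence in $\cM$ that converges to the pair of a triple in $\mathcal A$. The left side of \eqref{eq:zetahat} converges to the function $\varphi$ of \eqref{eq:varphi}, uniformly on $[\zeta-\varepsilon',1]$ for small $\varepsilon'>0$. The function
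\[
x\mapsto\varphi(1/x)=1/x+\delta^{-1}\E(1+xd)^{-1}
\]
is convex on $[1,1/\zeta]$ and has a negative derivative at $1/\zeta$. So $\varphi>1$ on $(\zeta,1]$, while $\varphi<1$ just below $\zeta$. Hence $\hat\zeta\to\zeta$.

By Lemma \ref{lem:sol}, $y-X\beta\to\zeta z$ with $\|z\|^2=\delta t$. Thus $\hat t\to t$ and $\beta^{\rm d}\to\bar\beta+\sX^*z=Y$. Since $(B,Y)$ has the law of $(B,Y_t)$, Proposition \ref{prop}(b) gives the convergence of the empirical law. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

Take the curve of Lemma \ref{lem:curve} with $\delta(t_1-t_*)<\varepsilon/2$. Write $W_t,\bar\beta_t,\sH_t,v_t$ for the associated objects, and let $c_0$ be given by Lemma \ref{lem:hess} for this curve.

\emph{Step 1: the correction.} By Lemma \ref{lem:hess}(a) the vectors $v_t$ are bounded. The map $t\mapsto W_t$ is continuous, and the self-adjoint operators $\sH_t$ are strongly continuous in $t$. So every weak limit point of $v_{t'}$ as $t'\to t$ solves \eqref{eq:v} at $t$, and $t\mapsto v_t$ is weakly continuous. The inequality of Lemma \ref{lem:trans} therefore persists, with the same $\kappa$, for nearby $t$. A finite partition of unity gives a continuous family $\kappa_t$, contained in one set $\cP_{M'}$, with
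\begin{equation}\label{eq:kappa}
\ip{v_t}{\kappa_t'(\bar\beta_t)}>0\qquad\text{for all }t\in[t_1,t_0].
\end{equation}
Let $b_t$ be the projection of $\bar\beta_t$ onto $\R^p$. Then $b_t\to\bar\beta_t$ uniformly in $t$. Define the $C^1$ map $\Gamma_t:\R^p\times\R\to\R^p\times\R$ by
\[
\Gamma_t(\beta,a)=\big(\nabla F_{\rho_t+a\kappa_t}(\beta),\ \ip{\beta-b_t}{W_t}\big).
\]
By \eqref{eq:grad} and compactness, $\sup_t\|\Gamma_t(b_t,0)\|\to0$.

\emph{Step 2: uniform invertibility.} We claim that there is $r_2>0$ such that, for all large $p$ and all $t$,
\begin{equation}\label{eq:inv}
\|\Gamma_t(x)-\Gamma_t(x')\|\ge r_2\|x-x'\|\qquad\text{for all $x,x'$ within distance $r_2$ of $(b_t,0)$}.
\end{equation}
Suppose not. Take counterexamples with $r_2\to0$ along a subsequence of $p$, whose values of $t$ converge. Write $t$ for the limit. Divide by $\|x-x'\|$, and average the Jacobian over the segment from $x'$ to $x$. This gives unit vectors $(w_p,a_p)$ with
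\[
H_pw_p+a_pu_p\to0,\qquad\ip{w_p}{W_t}\to0,
\]
where $H_p$ is as in Lemma \ref{lem:hess}(b) and $u_p\to\kappa_t'(\bar\beta_t)$.

We may assume that $w_p\wto V$ and $a_p\to a$. Then $V\perp W_t$ and $\sH_tV+a\kappa_t'(\bar\beta_t)=0$. Pair this equation with $v_t$. Since $\ip{\sH_tv_t}V=0$, \eqref{eq:kappa} gives $a=0$. Hence $\|w_p\|\to1$ and $\ip{w_p}{H_pw_p}\to0$. But parts (a) and (b) of Lemma \ref{lem:hess} give $\liminf\ip{w_p}{H_pw_p}\ge c_0$. This proves \eqref{eq:inv}.

\emph{Step 3: the exact curve.} Minimize $\|\Gamma_t\|$ over the closed ball in \eqref{eq:inv}. It is $o(1)$ at the center and at least $r_2^2-o(1)$ on the boundary, so for large $p$ the minimum is interior. By \eqref{eq:inv} the Jacobian is invertible there, so the minimum is zero. By \eqref{eq:inv} again, this zero $(\beta_t,a_t)$ is unique in the ball. It is therefore continuous in $t$, and
\[
\sup_t\big(\|\beta_t-\bar\beta_t\|+|a_t|\big)\to0 .
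\]
Thus $t\mapsto(\rho_t+a_t\kappa_t,\beta_t)$ is a continuous curve of exact d-stationary pairs. By Lemma \ref{lem:hess}(c), the second smallest eigenvalue of the Hessian is at least $c_0/2$ along it.

At $t=t_1$, the operator $\sH_{t_1}$ is bounded below by a positive constant, by Lemmas \ref{lem:curve} and \ref{lem:hess}(a). Lemma \ref{lem:hess}(b) then bounds the smallest eigenvalue of the Hessian below by a deterministic positive constant for large $p$. Also
\[
\|\beta_{t_1}-\beta^*\|^2\to\delta(t_1-\sigma^2)<R_*+\varepsilon/2 .
\]

At $t=t_0$, the penalty $\rho_{t_0}+a_{t_0}\kappa_{t_0}$ has second derivative at least $\rho_{t_0}''/2>0$ for large $p$. Join it to $x^2/2$ by a segment of penalties. Along this segment the objective is strongly convex with a fixed modulus. Its unique stationary point therefore moves continuously from the ridge estimator to $\beta_{t_0}$, and its norm is bounded by a deterministic constant. Concatenate this curve with the previous one. All requirements then hold for a sufficiently large deterministic $M$. \qed

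\subsection{Proof of Corollary \ref{cor}}\label{pf:cor}

The set $\cM(\cP_M,M,k)$ increases with $M$ and with $k$. So Theorem \ref{thm:upper} gives the upper bound on the minimum. Theorem \ref{thm:lower}(a) gives the lower bound, which is trivial when $t_*=0$. If $t_*>0$, Theorem \ref{thm:lower}(c) shows that the error equals $\delta(\hat t-\sigma^2)+o_P(1)$ uniformly on the main component. An approximate minimizer of $\hat t$ therefore has error within $o_P(1)$ of the minimum. Applying the first claim with $\varepsilon/2$ completes the proof. \qed

\end{document}
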